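# Efficient Mechanisms for Partially-Synchronized DEC-MDPs When Agents May Never Return

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially-synchronized DEC-MDP, self-interested agents take hidden actions and from time to time lose contact with a center. Seuken, Cavallo, and Parkes (2008) gave an efficient, incentive compatible mechanism for this model. It runs at a deficit and assumes that every agent eventually settles his account. We remove both restrictions. For every finite instance with quasilinear agents who can pay in advance, we give a mechanism that moves money only when an agent chooses to report, even if agents can vanish for good. It is efficient, within-period ex post incentive compatible and individually rational, and it runs no deficit in expectation. We then show that if the initial state is known, two agents are sure to keep returning, and one of the two reports first, then efficiency is attainable in Bayes-Nash equilibrium with a budget that is never in deficit and balances exactly. Two is the right number: if accessible agents can see the center's state, there are instances with one such agent on which every efficient mechanism that leaves silent agents uncharged and unpaid runs a deficit with positive probability. Under the same conditions, a single agent who may vanish can rule out collusion-proofness.

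## Introduction

Picture a harbor office that assigns berths to fishing boats. Each skipper knows his own catch and chooses his own route. At sea he is often out of radio range, and sometimes he lands at another port and is not heard from again. The office cannot tell these cases apart, so it may rightly hold a berth for a silent boat while others wait. Someone should pay for that berth, and the skipper concerned may never call in to be billed.

Seuken, Cavallo, and Parkes (2008) model such problems as *partially-synchronized DEC-MDPs* (PS-DEC-MDPs). Their main incentive result, Theorem 6, is that the dynamic-Groves# mechanism is efficient and Bayes-Nash incentive compatible. The mechanism credits each agent with the expected rewards of the others and settles the balance at his next report. It needs outside money, and it needs every account to be settled eventually.

The second requirement matters. Suppose agent 2 earns 1 tomorrow whatever happens, and agent 1 will be lost tonight unless he spends 1/2 on staying in touch. This expense benefits nobody. Yet agent 1 will incur it to collect his Groves payment of 1, and he would do the same to recover a refundable bond of 1. When disappearance is part of efficient behavior, both deferred payments and forfeitable bonds can distort hidden actions.

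Our remedy is to price every report as though it were the agent's last. He pays the loss that the report causes the others, computed on the supposition that he stays silent from then on. If he does report again, the new price corrects the old one. He never owes anything, and his incentives are still exactly those of the planner.

We also determine what more is possible. Call an agent an *anchor* if he is sure to keep returning. The following table concerns mechanisms that move no money to or from a silent agent.

| Anchors | Attainable together with efficiency and voluntary participation | With one anchor fewer |
|---|---|---|
| Any number | Within-period ex post incentive compatibility and no expected deficit (Theorem 1) | |
| At least two | Bayes-Nash incentive compatibility, no deficit at any time, and exact balance (Theorem 2) | Can fail (Theorem 4a) |
| All $n$ | The above row, and collusion-proofness once all agents have joined (Theorem 3) | Can fail (Theorem 4b) |

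Theorems 2 and 3 assume a known initial state and restrict who sees whose message within a period. Theorem 4 assumes that accessible agents see the center's state. Throughout, agents can pay in advance, and we make no claim about the cost of computing optimal policies.

### Related Work

The dynamic pivot mechanism of Bergemann and Välimäki (2010) is efficient, individually rational and free of deficits for agents who are always in contact. Cavallo, Parkes, and Singh (2007; 2009) extend it to periodically inaccessible agents by deferring charges to the next report. Seuken, Cavallo, and Parkes (2008) combine inaccessibility with private actions, and postpone the pivot version to later work. These are the closest results to Theorem 1, which gives agents their pivot utilities without relying on any later settlement. Its proof uses the telescoping familiar from potential-based reward shaping (Ng, Harada, and Russell 1999). What is new is the potential, which is the welfare of the others under the agent's permanent silence.

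Athey and Segal (2013) balance the budget by having other agents fund the changes in expectation that a report causes. They also give conditions under which patient agents need no enforcement. Theorem 2 uses their balancing idea and the standard device of a bond, but needs only two agents to return and no patience. The guaranteed utility mechanism (Csóka 2006; 2021; Csóka et al. 2024; see Safronov 2018 for the static case) is balanced and collusion-proof and permits private actions. Theorem 3 is an adaptation of it, included to show that Theorem 4b is tight. Exit is also considered in that literature (Csóka 2026). Our difficulty is that an exit is unannounced and looks like a temporary outage.

Theorem 4 is in the spirit of Myerson and Satterthwaite (1983) and Holmström (1982), and of the deficits that Garrett (2016) finds under uncertain arrival. Here the initial state is known and fees can be collected in advance, so the obstruction comes from the risk of losing an agent. Chassang and Kapon (2022) study a different obstacle to collecting payments, limited liability, and obtain approximate efficiency.

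## Partially-Synchronized DEC-MDPs with Lost Agents

We use the model of Seuken, Cavallo, and Parkes, with no limit on inaccessibility. As in their paper, the center has no reward of its own.

**Definition 1 (PS-DEC-MDP).** There is a center and a set $I=\{1,\dots,n\}$ of agents.

- The center has finite sets $S_c$ and $A_c$ of states and actions, and transition law $P_c(s_c'\mid s_c,a_c)$.
- Agent $i$ has finite sets $S_i$ and $A_i$ of private states and actions, transition law $P_i(s_i'\mid s_i,s_c,a_i,a_c)$ and reward $R_i(s_i,s_c,a_i,a_c)$.
- Agent $i$ is *accessible* in the states $AS_i\subseteq S_i$. In all other states, $P_i$ and $R_i$ do not depend on $(s_c,a_c)$. Everyone is accessible in the initial state $s^0$.
- Given current states and actions, the next states are drawn independently.
- Either the periods are $0,\dots,T-1$ and the discount factor is $\gamma\in(0,1]$, or $T=\infty$ and $\gamma\in(0,1)$.

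*Welfare* is the discounted sum of all rewards. An absorbing inaccessible state represents an agent who is lost for good.

**Definition 2 (Anchor).** An agent is an *anchor* if, however everyone behaves, he is almost surely accessible in the last period (for finite $T$) or in infinitely many periods (for $T=\infty$).

In period $t$ each agent sends a message $m_i^t\in AS_i\cup\{\varepsilon\}$. A message in $AS_i$ is a *report*, and $\varepsilon$ is *silence*. An inaccessible agent is silent, and an accessible agent may choose to be. Payments are then made. The center picks its action and gives each reporting agent a *plan*, or emergency policy, which specifies a distribution $g(\cdot\mid k,s)$ on actions for every period $k$ and local state $s$. Finally the agents act. The *record* lists the entries $s_c^t,m_1^t,\dots,m_n^t$ period by period.

An inaccessible agent observes only his own states and actions. An accessible agent may also observe the record and the center's decisions, even while he stays silent. Nobody observes another agent's states or actions. An agent is *truthful* if he reports his state whenever he is accessible and always follows his latest plan.

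### Planning States and Values

After the messages of period $t$, the center summarizes the record by a *planning state* $x=(t,s_c,z_1,\dots,z_n)$. The *status* $z_j$ takes one of three forms:

- a state $s\in AS_j$ that $j$ has just reported;
- a pair $(\mu,g)$ consisting of a belief on $S_j\setminus AS_j$ and the plan in force;
- the symbol $\bot$, meaning that $j$ is regarded as absent.

A *decision* $u$ consists of an action for the center and a plan for each reporting agent. This is the common-information approach of Nayyar, Mahajan, and Teneketzis (2013). We retain the plans in force, in addition to the last reports, because beliefs about a silent agent depend on them.

For $z_j\ne\bot$, the pair $(x,u)$ gives a distribution for $j$'s state and a plan $g$. These determine an expected reward $r_j(x,u)$ and a distribution $\nu_j$ for his next state. His *nominal* next message is $s$ with probability $\nu_j(s)$ for each $s\in AS_j$, and $\varepsilon$ otherwise.

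A report $s$, however unlikely, sets his status to $s$. Silence sets it to $(\mu,g)$, where $\mu$ is $\nu_j$ conditioned on inaccessibility, or to $\bot$ if that event has probability zero. An agent with status $\bot$ has $r_j=0$, is nominally silent, and keeps this status until he reports. Silence in period 0 gives status $\bot$. The nominal law of the center's next state is $P_c$, and the nominal entries of a period are independent.

This defines an MDP with bounded rewards and finitely supported transitions. Let $W(x)$ be its optimal value, with $W=0$ after the horizon. A policy assigns a decision from a compact set to each of countably many records. Its value is continuous in the product topology, being a uniform limit of polynomials in the plan probabilities. Hence optimal policies exist, and

$$W(x)=\max_u\Big\{\sum_j r_j(x,u)+\gamma\,\mathbb E[W(x')\mid x,u]\Big\}.\tag{1}$$

Fix a maximizer $u^*(x)$ for each $x$. Write $r_j(x)=r_j(x,u^*(x))$ and $r_{-i}=\sum_{j\ne i}r_j$. If $x^0$ is the planning state given by $s^0$, put

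$$W^*=W(x^0),\qquad W_{-i}=W(x^0_{-i},\bot).$$

*Play from $x$* means that local states are drawn independently as the statuses specify, and that agents with status $\bot$ are absent. Our first lemma says that one agent's deviations cannot corrupt the center's beliefs about another.

**Lemma 1.** *Let the center follow $u^*$. Let the agents in a set $J$ be truthful, with starting states drawn independently according to their statuses, and let the others behave arbitrarily. Suppose messages are sent in some fixed order within each period, each agent seeing at most the earlier ones. Then:*

*(a) given the entries so far, a center state or a message of $j\in J$ has its nominal distribution;*

*(b) given the record through period $t$, the expected period-$t$ reward of $j\in J$ is $r_j(x^t)$.*

*Both statements remain true if we also condition on what the agents outside $J$ know.*

*Proof.* Generate all randomness from independent seeds: one for the center's states, one for each $j\in J$, and one for the remaining agents together. Fix a list $h$ of entries. It determines the center's decisions along it.

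The event that play begins with $h$ is an intersection of events, one for each seed. These say that the center's states are those in $h$, and that each agent, if confronted with $h$, would send the messages listed for him. Conditioning on $h$ therefore keeps the seeds independent, and conditions the seed of $j\in J$ only on his own messages. The status update is Bayes' rule for exactly this conditioning, which gives (a) and (b). The last statement follows from the independence of the seeds. ∎

The second lemma says that neither hiding nor listening in nor using memory can improve on $W$.

**Lemma 2.** *In play from $x$, suppose each agent who is inaccessible at $x$ follows his plan until he is next accessible. However the center and the agents behave otherwise, expected welfare is at most $W(x)$. Truthful play under $u^*$ attains $W(x)$.*

*Proof.* The last claim follows from Lemma 1 and (1). For the bound, condition on all coin flips other than those required by the plans in force at $x$. Consider an observer who knows the center's history and each agent's local history up to his latest accessible period. She knows everything that the center or an accessible agent knows.

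Thus, when $j$ is accessible in period $k$, she knows his action. She also knows the rule by which he will choose actions from his further local states until he is next accessible. Following Derman and Strauch (1966), associate a plan $g$ with this rule. In period $k$ it takes the same action. For $l>k$, let $g(\cdot\mid l,s)$ be the conditional law of his period-$l$ action, given that he is in state $s$ and has been inaccessible in periods $k+1,\dots,l$.

By induction on $l$, the rule and $g$ give the same probability to being inaccessible throughout $k+1,\dots,l$ with any specified state and action at $l$. They therefore give the same law to the time and state of his return. The unseen stretches of different agents are conditionally independent, since each is driven by its own transitions alone.

Let the observer form planning states $y^k$ from true accessibility, true accessible states and these plans. Let $v^k$ consist of the center's action and the new plans. Given her knowledge, the expected total reward in period $k$ is $\sum_j r_j(y^k,v^k)$, and $y^{k+1}$ has the nominal law for $(y^k,v^k)$. By (1), this reward plus the conditional expectation of $\gamma W(y^{k+1})$ is at most $W(y^k)$. Discounting and summing over $k$ proves the bound. ∎

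We may therefore call an equilibrium *efficient* if its expected welfare is $W^*$.

## Incentive Analysis: Agents Who May Never Return

An agent's utility is his discounted reward minus his discounted payments. He may misreport, disobey his plans, and stay silent for any length of time.

**Definition 3 (Debt-free mechanism).** A mechanism is *debt-free* if an agent neither pays nor is paid in any period in which he is silent, including period 0.

Silence is always available, so such a mechanism cannot compel a payment. In any equilibrium, participation is voluntary both at the start and later on.

**Definition 4 (Incentive compatibility).** A mechanism is *Bayes-Nash incentive compatible* if no agent can raise his expected utility by deviating when the others are truthful. It is *within-period ex post incentive compatible* if, after any record, truthfulness is an optimal continuation for every accessible agent who shares the center's beliefs about the others and expects them to be truthful. This must hold whatever he did before, and even if he sees the others' messages before sending his own in every period in which he is accessible.

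By Lemma 1, these beliefs are the correct ones when the others have been truthful. The second notion implies the first. It also implies that an inaccessible agent wants to obey at every history that has positive probability under his plan after a truthful report. Otherwise he could have improved on truthfulness at that report.

### Pricing Each Report as the Last

Define $Q_i(x)$ as the expected discounted sum of $r_{-i}$ from $x$ onward in the following process. The center follows $u^*$, its states and the other agents' messages are drawn nominally, and *every later message of $i$ is set to $\varepsilon$*. The center updates on this silence in the usual way, so it may go on holding resources for $i$. The function $Q_i$ is bounded, and is zero after the horizon.

Let $x^t_{[i]}$ be the planning state that results when $m_i^t$ is replaced by $\varepsilon$. By definition,

$$Q_i(x^t)=r_{-i}(x^t)+\gamma\,\mathbb E\big[Q_i(x^{t+1}_{[i]})\mid x^t\big],\tag{2}$$

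where the expectation is over the nominal center state and the nominal messages of the others.

**Mechanism 1 (Last-report pricing).** *In each period $t$:*

1. *The agents send their messages, and the center forms $x^t$.*
2. *Each agent $i$ pays*
$$p_i^t=Q_i(x^t_{[i]})-Q_i(x^t).$$
3. *The center carries out the decision $u^*(x^t)$.*

A negative price is paid to the agent, for instance when his report releases a resource that he has already paid to reserve. The mechanism does not use the agents' initial states. Private models from a finite family can therefore be treated as part of the local state.

**Lemma 3.** *Suppose the other agents are truthful from period $t$ on, with states distributed according to their statuses. For every strategy of agent $i$,*

$$\mathbb E\sum_{k\ge t}\gamma^{k-t}p_i^k=Q_i(x^t_{[i]})-\mathbb E\sum_{k\ge t}\gamma^{k-t}r_{-i}(x^k).\tag{3}$$

*Proof.* Since $Q_i$ is bounded, we may regroup the payments as

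$$\sum_{k\ge t}\gamma^{k-t}p_i^k=Q_i(x^t_{[i]})+\sum_{k\ge t}\gamma^{k-t}\big(\gamma Q_i(x^{k+1}_{[i]})-Q_i(x^k)\big).$$

The state $x^{k+1}_{[i]}$ depends only on $x^k$, the next center state and the others' next messages. By Lemma 1, with $i$ last in the order, these entries have their nominal law whatever $i$ does. By (2), the expression in parentheses then has conditional expectation $-r_{-i}(x^k)$. ∎

**Theorem 1.** *In every PS-DEC-MDP, with or without anchors, Mechanism 1 is debt-free and has the following properties.*

*(a) It is within-period ex post incentive compatible, and truthful play is efficient.*

*(b) Agent $i$'s expected utility is $W^*-W_{-i}$, which is at least what he can obtain by never reporting.*

*(c) For every $i$ and $t$, the expected discounted amount collected from $i$ through period $t$ is nonnegative.*

*Proof.* If $i$ is silent then $x^t=x^t_{[i]}$, so his price is zero.

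(a) Let $i$ be accessible in period $t$ with true state $s$, and fix the others' period-$t$ messages. By Lemmas 1(b) and 3, any strategy gives him continuation utility

$$\mathbb E[\text{welfare from period }t\text{ on}]-Q_i(x^t_{[i]}).$$

The second term depends on neither his current message nor his later behavior. Whatever he tells the center, the physical process is play from $(x^t_{-i},s)$. By Lemma 2 the first term is at most $W(x^t_{-i},s)$. A truthful report sets his status to $s$ regardless of his past, so truthfulness attains this bound. Taking $t=0$ gives efficiency.

(b) In $x^0_{[i]}$ agent $i$ has status $\bot$, which persists under silence. Hence $Q_i(x^0_{[i]})=W_{-i}$, and his utility is $W^*-W_{-i}$. Never reporting is one of the strategies covered by (a).

(c) Apply (1) at $(x^k_{-i},\bot)$ to the decision obtained from $u^*(x^k)$ by dropping any plan for $i$. This gives

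$$r_{-i}(x^k)+\gamma\,\mathbb E\big[W(x^{k+1}_{-i},\bot)\mid x^k\big]\le W(x^k_{-i},\bot).$$

Summing over $k$ gives $\mathbb E\sum_k\gamma^k r_{-i}(x^k)\le W_{-i}$ for every strategy of $i$. By (3), his expected total payment is nonnegative under every strategy. Apply this to the strategy that is truthful through period $t$ and silent afterwards. ∎

By (a), an agent who is shown his price has no wish to withdraw a truthful report.

## Balancing the Budget

Mechanism 1 may leave the center with a loss on some paths. In this section the center knows $s^0$, and we pass that risk to anchors. Agent $i$ *joins* by reporting $s_i^0$ in period 0. Let $h^0$ be the period-0 record in which all join, and let $h^t$ denote the record through period $t$.

A *complete record* $\omega$ is any continuation of $h^0$ to the horizon. Consider a function $F(\omega)=\sum_t\gamma^tf_t(h^t)$ with uniformly bounded terms $f_t$. For a prefix $h$, let $F(h)$ be its expectation when the remaining entries are drawn nominally under $u^*$.

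Each new entry changes $F(h)$, by $O(\gamma^t)$ in period $t$. Let $M_kF(\omega)$ be the sum of the changes caused by agent $k$'s messages after period 0. Let $M_cF(\omega)$ be the corresponding sum for the center's states. Then on every complete record,

$$F(\omega)=F(h^0)+M_cF(\omega)+\sum_{k\in I}M_kF(\omega).\tag{4}$$

If messages are sent in the order $1,\dots,n$, Lemma 1 gives $\mathbb E\,M_cF=0$, and $\mathbb E\,M_kF=0$ for every truthful $k$.

Now let $Z$ be a constant plus a finite linear combination of functions of the forms $F$ and $M_kF$. Let $\overline Z(h^t)$ be the supremum of $Z$ over complete records extending $h^t$. We say that an agent *pays $Z$ through escrow* if he pays $\overline Z(h^0)$ on joining, and at each later report, in period $t$, receives

$$\gamma^{-t}\big(\overline Z(h^{\kappa})-\overline Z(h^t)\big)\ge0,$$

where $\kappa$ is the period of his previous report.

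**Lemma 4.** *An agent who pays $Z$ through escrow has, at all times, made a net discounted payment of at least $Z(\omega)$ for every $\omega$ extending the current record. His total payment equals $Z$ if he reports in the last period or infinitely often.*

*Proof.* His net payment is $\overline Z(h^\kappa)$, where $\kappa$ is the period of his latest report. This gives the first claim. Values of $Z$ on records that agree through period $t$ differ by $O(\gamma^t)$, and they coincide if $t=T-1$. This gives the second. ∎

Let $Y_i=\sum_t\gamma^tp_i^t$ be agent $i$'s total payment in Mechanism 1. Put $B=\sum_iY_i$ and $b=B(h^0)/n$. By Theorem 1(c), $b\ge0$.

**Mechanism 2 (Two anchors).** *If some agent does not join, run Mechanism 1. Otherwise:*

1. *Make the same decisions as Mechanism 1.*
2. *Each agent $i\ge3$ pays the prices of Mechanism 1 and receives $b$ in period 0.*
3. *Agents 1 and 2 pay the following amounts through escrow:*
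$$Z_1=Y_1-b-M_cB-\sum_{k\ne1}M_kB,\qquad Z_2=Y_2-b-M_1B.$$

**Theorem 2.** *Suppose that $s^0$ is known, that agents 1 and 2 are anchors, and that agent 1 sends each message before seeing the others' messages of that period. Then Mechanism 2 is debt-free, Bayes-Nash incentive compatible and efficient, and gives agent $i$ expected utility*

$$C_i=W^*-W_{-i}+b.$$

*Once all have joined, the center's net discounted receipts are nonnegative after every period of every record. Under truthful play their total is almost surely zero.*

*Proof.* Money moves only at reports, so the mechanism is debt-free. Put $Z_i=Y_i-b$ for $i\ge3$. By (4), $\sum_iZ_i=0$ on every complete record.

*Incentives.* Let $i$ join and then use any strategy, while the others are truthful. We claim that $\mathbb EZ_i=\mathbb EY_i-b$. For $i\ge3$ this is the definition. For $i=1$, every $M$-term in $Z_1$ has mean zero by Lemma 1. For $i=2$, apply Lemma 1 with agent 1 first and agent 2 last. The terms of $M_1B$ involve no later message of the same period, so $\mathbb E\,M_1B=0$.

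By Lemma 4, agent $i$ pays at least $Z_i$, and almost surely exactly $Z_i$ if he is truthful. Theorem 1 now bounds his utility by $C_i$, with equality for truthful play. If he does not join, Theorem 1 bounds it by $W^*-W_{-i}\le C_i$.

*Budget.* Fix a record $h^t$, and extend it to a complete record $\omega$ in which all agents $i\ge3$ are silent after period $t$. Each of them has already paid exactly $Z_i(\omega)$. By Lemma 4, each of the two anchors has paid at least $Z_i(\omega)$. The center therefore holds at least $\sum_iZ_i(\omega)=0$. Under truthful play, every agent's total payment is almost surely $Z_i$, and these sum to zero. ∎

When everyone is an anchor, the same escrow supports the transfers of the guaranteed utility mechanism (Csóka 2021; Csóka et al. 2024).

**Theorem 3.** *Suppose that $s^0$ is known, that all agents are anchors, and that messages are sent in the order $1,\dots,n$, each agent seeing at most the earlier ones. Then some debt-free mechanism has all the properties listed in Theorem 2. Moreover, once all have joined, no coalition can raise its total expected utility by a joint choice of strategies within the information constraints of the model.*

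*Proof.* Run Mechanism 1 if someone does not join. Otherwise follow $u^*$, put $F_j=\sum_t\gamma^tr_j(x^t)$, and let each agent $j$ pay through escrow

$$Z_j=F_j(h^0)-C_j+\sum_{k\in I\setminus\{j\}}\big(M_kF_j-M_jF_k\big).$$

In Mechanism 1, utilities and payments add up to welfare, so $\sum_jC_j=W^*=\sum_jF_j(h^0)$. Hence $\sum_jZ_j=0$, and the budget claims follow from Lemma 4.

Let $j$ be truthful and let the others behave arbitrarily. By Lemmas 1 and 4 and equation (4), his expected utility is

$$\mathbb E[F_j-Z_j]=C_j+\mathbb E\Big[M_cF_j+\sum_{k\in I}M_jF_k\Big]=C_j.$$

The center's receipts are nonnegative, and expected welfare is at most $W^*$ by Lemma 2. A coalition $K$ facing truthful outsiders therefore obtains at most $W^*-\sum_{j\notin K}C_j=\sum_{j\in K}C_j$. This includes single agents. An agent who declines to join gets at most $C_j-b$. ∎

## Limits of Debt-Free Mechanisms

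We now allow any debt-free mechanism with integrable payments. It may randomize and exchange arbitrary messages with accessible agents. We require only that chosen silence looks like inaccessibility, and that an accessible agent sees the center's state before deciding whether to speak. Theorems 1–3 allow agents this information.

Consider the following instance, with $T=4$ and $\gamma=1$.

- The center chooses a label $H$ or $L$ in period 1, and assigns a good to agent 1 or agent 2 in period 2. Its state lists its past actions.
- Agent 2 is always accessible. In period 0 he may *invest* at cost 194. In period 1 he learns his type, which is $H$ with probability $1/4$ if he invested and is otherwise $L$. He earns 3 in period 1 if the label matches his type. He earns 800 in period 3 if he has type $H$ and holds the good.
- Agent 1 is inaccessible in period 1, when he may *repair* his radio at cost 3. In period 2 he learns his type, given in the table below. Repairing moves the probability of *lost* to *idle*.

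| Type | Probability without repair | Accessible in periods | Value of the good in period 3 |
|---|---|---|---|
| idle | 0.97 | 2 and 3 | 0 |
| busy | 0.01 | 2 and 3 | 400 |
| late | 0.01 | 3 only | 2400 |
| lost | 0.01 | neither | 0 |

Any further agents have no rewards. In this section $Y_i$ is agent $i$'s total payment in the mechanism under study, and $\mathbb E_H$ and $\mathbb E_L$ denote expectation given agent 2's type.

**Lemma 5.** *In every efficient Bayes-Nash equilibrium of a debt-free mechanism for this instance,*

$$\mathbb E_L[Y_1+Y_2]-\mathbb E_H[Y_1+Y_2]>114.$$

*Proof.* *Step 1: what efficiency requires.* Condition on the period-0 communication and on all coin flips. This fixes the decisions to invest and to repair. Without repair, an agent 1 who is inaccessible in period 2 values the good at 1200 on average, which exceeds 800. With investment and no repair, the best expected welfare is therefore

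$$3-194+\tfrac34(4+24)+\tfrac14(0.98\cdot800+24)=32.$$

The best values are 31 with neither action, 31 with both, and 28 with repair alone. So $W^*=32$, and the following hold almost surely in equilibrium:

- Agent 2 invests, agent 1 does not repair, and the label equals agent 2's type.
- Agent 1 gets the good if he is late or lost, and also if he is busy and the label is $L$.
- Agent 2 gets the good if the label is $H$ and agent 1 is idle or busy.

In particular, the two types are independent of each other and of the period-0 history. Let $\rho$ be the net amount that agent 1 receives after period 0.

*Step 2: agent 1 must be paid under $H$.* A busy agent 1 who sees the label $H$ can fall silent for good. In period 2 he then looks inaccessible, so he gets the good, worth 400, and pays nothing more. In equilibrium he does not get the good. Hence $\mathbb E_H[\rho\mid\text{busy}]\ge400$.

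An idle agent who sees $H$ can imitate a busy one, so $\mathbb E_H[\rho\mid\text{idle}]\ge400$ too. A late agent who sees $H$ can stay silent and keep the good, so $\mathbb E_H[\rho\mid\text{late}]\ge0$. A lost agent has $\rho=0$. Thus $\mathbb E_H\rho\ge0.98\cdot400=392$.

*Step 3: he cannot be paid much on average.* An idle agent is indifferent about the good and can imitate every other type. Hence $\mathbb E\rho\le\mathbb E[\rho\mid\text{idle}]$. Repairing and otherwise playing as before changes agent 1's utility by $0.01\,\mathbb E[\rho\mid\text{idle}]-3$, which cannot be positive. Thus $\mathbb E\rho\le300$. His period-0 payment is independent of agent 2's type, so

$$\mathbb E_LY_1-\mathbb E_HY_1=\mathbb E_H\rho-\mathbb E_L\rho=\tfrac43(\mathbb E_H\rho-\mathbb E\rho)\ge\tfrac{368}{3}.$$

*Step 4: agent 2 cannot make up the difference.* His equilibrium utility is

$$3-194+\tfrac14\cdot0.98\cdot800-\mathbb EY_2=5-\mathbb EY_2.$$

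He could skip the investment and play as if he had invested and drawn $L$, obtaining $3-\mathbb E_LY_2$. Hence $\mathbb EY_2-\mathbb E_LY_2\le2$, that is, $\mathbb E_HY_2-\mathbb E_LY_2\le8$.

Steps 3 and 4 give a gap of at least $368/3-8>114$. ∎

**Theorem 4.** *Suppose accessible agents see the center's state, and let $n\ge2$.*

*(a) There is a PS-DEC-MDP with $n$ agents and exactly one anchor in which every efficient Bayes-Nash equilibrium of every debt-free mechanism ends in a deficit with positive probability.*

*(b) There is a PS-DEC-MDP with $n$ agents and $n-1$ anchors in which, at every such equilibrium, two agents can raise their total expected utility by a deviation after period 0.*

*Proof.* (a) Let agents $3,\dots,n$ be lost after period 0, so that their payments are independent of agent 2's type. Every agent can secure utility 0 by staying silent and incurring no cost. The center's total receipts $B$ therefore satisfy $\mathbb EB\le W^*=32$. By Lemma 5,

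$$\mathbb E_HB=\mathbb EB-\tfrac34(\mathbb E_LB-\mathbb E_HB)<32-\tfrac34\cdot114<0.$$

(b) Let agents $3,\dots,n$ always be accessible. Let agent 2 behave as type $H$ whenever he has type $L$. Conditional on $L$, the expected rewards of agents 1 and 2 fall by 7: the 3 for the label and $0.01\cdot400$ for the busy type. By Lemma 5, their expected payments fall by more than 114. ∎

For comparison, Mechanism 1 charges agent 1 a price of 200 in period 0 on this instance. It pays him 800 if he reports in period 2 when the label is $H$. Repairing would earn him 2 in expectation at a cost of 3, so he rightly declines.

## Conclusion

Efficient coordination in PS-DEC-MDPs requires neither that agents come back to settle nor an expected subsidy. It is enough to price each report as the last. Stronger guarantees depend on how many agents are sure to return. With a known initial state and the information conditions stated above, the worst-case thresholds are two anchors for a budget that never goes into deficit, and all agents for collusion-proofness.

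Our mechanisms rely on advance payments and on the independence of the agents given the center's state and action. It remains open how much welfare must be lost when advance payments are capped, and which kinds of direct interaction between agents can be accommodated when some of them may vanish.

## References

Athey, S., and Segal, I. 2013. An efficient dynamic mechanism. *Econometrica* 81(6):2463–2485.

Bergemann, D., and Välimäki, J. 2010. The dynamic pivot mechanism. *Econometrica* 78(2):771–789.

Cavallo, R.; Parkes, D. C.; and Singh, S. 2007. Efficient online mechanisms for persistent, periodically inaccessible self-interested agents. In *DIMACS Workshop on the Boundary between Economic Theory and Computer Science*.

Cavallo, R.; Parkes, D. C.; and Singh, S. 2009. Efficient mechanisms with dynamic populations and dynamic types. Technical report, Harvard University.

Chassang, S., and Kapon, S. 2022. Prior-free dynamic allocation under limited liability. *Theoretical Economics* 17:1109–1143.

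Csóka, E. 2006. Efficient teamwork. arXiv:cs/0602009.

Csóka, E. 2021. A robust efficient dynamic mechanism. arXiv:2110.15219.

Csóka, E. 2026. From the social choice problem to a collusion-proof tendering mechanism for dynamic stochastic projects. arXiv:2608.28722.

Csóka, E.; Liu, H.; Rodivilov, A.; and Teytelboym, A. 2024. A collusion-proof efficient dynamic mechanism. Working paper, SSRN 4419623.

Derman, C., and Strauch, R. E. 1966. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics* 37(1):276–278.

Garrett, D. F. 2016. Ready to trade? On budget-balanced efficient trade with uncertain arrival. Working paper, Toulouse School of Economics.

Holmström, B. 1982. Moral hazard in teams. *Bell Journal of Economics* 13(2):324–340.

Myerson, R. B., and Satterthwaite, M. A. 1983. Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29(2):265–281.

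Nayyar, A.; Mahajan, A.; and Teneketzis, D. 2013. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control* 58(7):1644–1658.

Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of the Sixteenth International Conference on Machine Learning (ICML)*, 278–287.

Safronov, M. 2018. Coalition-proof full efficient implementation. *Journal of Economic Theory* 177:659–677.

Seuken, S.; Cavallo, R.; and Parkes, D. C. 2008. Partially-synchronized DEC-MDPs in dynamic mechanism design. In *Proceedings of the Twenty-Third AAAI Conference on Artificial Intelligence (AAAI)*.
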